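# Hamiltonian Monte Carlo with Stochastic Gradients: Second-Order Accuracy of the Leapfrog Integrator without Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) is usually run with the leapfrog integrator. If the potential only has a Lipschitz gradient, existing analyses bound the resulting bias by the first power of the step size $\eta$. Second-order bounds require control of third derivatives. In this paper we remove that requirement. For strongly log-concave and log-smooth targets in dimension $d$, we prove that the leapfrog integrator has bias $O(\sqrt d\,\eta^2)$ in 2-Wasserstein distance. We work with the algorithm and assumptions of Zou & Gu (2021), so the gradients may be stochastic, with variance at most $\sigma^2$ on average along the trajectory. With strong convexity $\mu$ and condition number $\kappa$, error $\epsilon/\sqrt\mu$ is reached after $\widetilde O\big(\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+\sigma^2/(\mu\epsilon^2)\big)$ gradient queries, whereas their theorem gives $\widetilde O\big(\kappa^{2}d^{1/2}\epsilon^{-1}+\kappa\sigma^2/(\mu\epsilon^2)\big)$. Our bias bound is sharp in $d$ and $\eta$, and no algorithm has a better noise term under these assumptions. The proof shows that most of the error of a leapfrog step only rearranges the equilibrium measure.

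## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is a standard method for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. Each proposal draws a Gaussian momentum and then follows Hamilton's equations

$$\dot q(t)=p(t),\qquad \dot p(t)=-\nabla f(q(t)).\tag{1.1}$$

In practice (1.1) is solved by the leapfrog integrator with some step size $\eta$. For large datasets the gradient is also replaced by a stochastic estimate, and the Metropolis correction is dropped. The output then has two sources of bias: discretization and gradient noise.

Zou & Gu (2021, Theorem 4.4) bounded both under weak assumptions. They take $f$ to be $\mu$-strongly convex and $L$-smooth. They take the estimator to be unbiased, with variance at most $\sigma^2$ along the trajectory. With $\kappa=L/\mu$, and a start within distance $\sqrt{d/\mu}$ of the mode, their bound on the 2-Wasserstein bias is

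$$O\big(\kappa\sigma L^{-3/4}\eta^{1/2}+\kappa^{3/2}d^{1/2}\eta\big).\tag{1.2}$$

The second term in (1.2) is of first order, although leapfrog is a second-order method for smooth potentials. This seems natural. Leapfrog integrates the force by the trapezoidal rule, and that rule is only of first order for Lipschitz integrands. Earlier work therefore obtains better rates by assuming more smoothness or by changing the integrator.

We show that neither is needed, because the law of the numerical solution is more accurate than its paths. Our contributions are as follows.

- Under the assumptions of Zou & Gu (2021), and for their algorithm, we improve (1.2) to
$$\kappa^{1/2}\sigma L^{-3/4}\eta^{1/2}+129\,\kappa\,(Ld)^{1/2}\eta^2.$$
The order of the discretization error doubles. The noise term shrinks by a factor $\sqrt\kappa$, and the step size no longer needs a restriction that depends on $\sigma$. To our knowledge, this is the first $d^{1/4}$ complexity bound for leapfrog HMC that assumes no smoothness beyond a Lipschitz gradient.
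- The key estimate needs no convexity. One exact-gradient proposal started from $\pi$ stays within Wasserstein distance $(Ld)^{1/2}\eta^2$ of $\pi$.
- We prove that $d^{1/2}\eta^2$ is the exact worst-case order of the discretization bias for fixed $\kappa$. We also prove that every algorithm needs $\Omega(\sigma^2/(\mu\epsilon^2))$ queries in this noise model. Leapfrog HMC with decreasing step sizes attains this noise term up to a constant.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random variable $Z$ we put $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The 2-Wasserstein distance $\mathcal W_2(\nu,\nu')$ is the infimum of $\|Z-Z'\|$ over $Z\sim\nu$ and $Z'\sim\nu'$. The image of $\nu$ under a map $S$ is $S_\#\nu$. The notation $\widetilde O(\cdot)$ hides logarithmic factors.

## 2. Additional Related Work

### 2.1. Convergence Results for the Leapfrog Integrator

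With a Lipschitz gradient alone, the known bias bounds for unadjusted leapfrog HMC are of first order, and they lead to complexity of order $d^{1/2}/\epsilon$ (Zou & Gu, 2021; Gouraud et al., 2022; Bou-Rabee & Marsden, 2022).

The $d^{1/4}$ scaling was established for smooth product measures by Beskos et al. (2013). Non-asymptotic versions impose higher-order regularity or structure, such as separability, mean-field form, or a Hessian that is Lipschitz in a suitable norm (Mangoubi & Smith, 2017; Mangoubi & Vishnoi, 2018; Bou-Rabee & Schuh, 2023). Recent $d^{1/4}$ results for Metropolized HMC also assume bounds on third derivatives; see the account in Chen et al. (2026b, Section 1.3).

The result closest in spirit to ours concerns the overdamped Langevin algorithm. Pedrotti & Whalley (2026) show that its bias has the classical order, namely one, without third derivatives.

### 2.2. Other Integrators and Other Noise Models

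Randomizing the time at which the gradient is evaluated gives order $3/2$ under a Lipschitz gradient (Shen & Lee, 2019; Bou-Rabee & Marsden, 2022). This order is optimal for pathwise approximation of underdamped Langevin dynamics (Cao et al., 2021).

Dalalyan & Karagulyan (2019) bound the effect of finite-variance noise on stochastic gradient Langevin dynamics (SGLD) by the square root of the step size. Paulin & Whalley (2026a;b) and Xiong & Rao (2026) obtain first-order bounds under stronger conditions on the noise. They compare laws rather than paths, and hide independent centered noise inside a Gaussian increment. We also compare laws, but the error that we have to hide is a deterministic function of the state.

For memoryless oracles with uniformly bounded variance, other samplers achieve a cost proportional to $1/\epsilon$ in total variation (Chen et al., 2026a; Ou & Wang, 2026). Theorem 6.2 shows that this rate is impossible in $\mathcal W_2$ under the weaker assumption used here.

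### 2.3. Comparison of Gradient Complexities

*Table 1. Queries needed for $\mathcal W_2\le\epsilon/\sqrt\mu$ without higher-order smoothness, up to logarithms. Rows without $\sigma$ use exact gradients. The SGLD bound assumes mean-square Lipschitz noise, and we omit the corresponding additive term.*

| Method | Order | Complexity |
|---|---|---|
| SGLD (Paulin & Whalley, 2026b) | $1$ | $\kappa d^{1/2}\epsilon^{-1}+\sigma^2/(\mu\epsilon^2)$ |
| Leapfrog HMC (Zou & Gu, 2021) | $1$ | $\kappa^2d^{1/2}\epsilon^{-1}+\kappa\sigma^2/(\mu\epsilon^2)$ |
| HMC, randomized integrator (Bou-Rabee & Marsden, 2022) | $3/2$ | $\kappa^{5/3}d^{1/3}\epsilon^{-2/3}$ |
| Randomized midpoint (Shen & Lee, 2019) | $3/2$ | $\kappa d^{1/3}\epsilon^{-2/3}+\kappa^{7/6}d^{1/6}\epsilon^{-1/3}$ |
| **Leapfrog HMC (this paper)** | $2$ | $\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+\sigma^2/(\mu\epsilon^2)$ |

We do not claim the best complexity among all exact-gradient samplers. Specially designed methods reach $\widetilde O(\kappa^{2/3}d^{1/3})$ and $\widetilde O(\kappa d^{1/5})$ at high accuracy (Chen et al., 2026b;c). For well-conditioned targets, $d^{o(1)}$ queries suffice if computation is unrestricted (OpenAI, 2026). Those results concern other algorithms and are not stated for our noise model.

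## 3. Leapfrog HMC with Stochastic Gradients

Let $g(q,\xi)$ be an estimator of $\nabla f(q)$. One leapfrog step makes two separate calls to it:

$$\begin{aligned}q_{k+1}&=q_k+\eta p_k-\tfrac{\eta^2}{2}g(q_k,\xi_k),\\ p_{k+1}&=p_k-\tfrac\eta2 g(q_k,\xi_k)-\tfrac\eta2g(q_{k+1},\xi_{k+1/2}).\end{aligned}\tag{3.1}$$

We analyze the algorithm of Zou & Gu (2021) without modification.

**Algorithm 1.** The inputs are a step size $\eta$, integers $K$ and $T$, and a starting point $x^{(0)}$. For $t=0,\dots,T-1$:

1. Put $q_0=x^{(t)}$, and draw $p_0\sim N(0,I)$ independently of the past.
2. Apply (3.1) for $k=0,\dots,K-1$.
3. Put $x^{(t+1)}=q_K$.

The output is $x^{(T)}$.

We write $\mu_t$ for the law of $x^{(t)}$, and $P_\eta$ for the Markov kernel of one proposal when $g=\nabla f$.

## 4. General Convergence Results

**Assumption 4.1 (Strong convexity).** The function $f-\frac\mu2|\cdot|^2$ is convex, where $\mu>0$.

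**Assumption 4.2 (Smoothness).** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3 (Variance along the trajectory).** Consider any call to the estimator, with query point $q$ and answer $g$. Let $\mathcal F$ be the history of the algorithm and the estimator before that call. Then

$$\mathbb E[g\mid\mathcal F]=\nabla f(q),\qquad \mathbb E|g-\nabla f(q)|^2\le\sigma^2.$$

The second expectation is unconditional, so the variance need not be bounded uniformly in $q$. The estimator may also have memory. This is the form in which Zou & Gu (2021) use the assumption for variance-reduced estimators.

**Theorem 4.4.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold and that $\mu_0$ has a finite second moment. Let $K\ge1$ be any integer and let $\eta=1/(4K\sqrt L)$. Then Algorithm 1 satisfies

$$\mathcal W_2(\mu_T,\pi)\le e^{-T/(128\kappa)}\,\mathcal W_2(\mu_0,\pi)+\Gamma_1\eta^{1/2}+\Gamma_2\eta^2,$$

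where

$$\Gamma_1=\kappa^{1/2}\sigma L^{-3/4},\qquad\Gamma_2=129\,\kappa\sqrt{Ld}.$$

**Remark 4.5.** Let $x^*$ be the minimizer of $f$. Integration by parts gives $\mu\,\mathbb E_\pi|x-x^*|^2\le\mathbb E_\pi\langle\nabla f(x),x-x^*\rangle=d$. So for a deterministic start with $D=|x^{(0)}-x^*|^2$, we have $\mathcal W_2(\mu_0,\pi)\le(2D+2d/\mu)^{1/2}$. Since $\sqrt L\eta\le1/4$, each term in Theorem 4.4 is at most a constant times the corresponding term of Zou & Gu (2021). Unlike theirs, our $\Gamma_2$ depends on neither $D$ nor $\sigma$.

The second-order term comes from the following estimate, which does not use convexity.

**Theorem 4.6.** Suppose that Assumption 4.2 holds and that $\pi$ has a finite second moment. If $\eta=1/(4K\sqrt L)$, then

$$\mathcal W_2(\pi P_\eta,\pi)\le\sqrt{Ld}\,\eta^2.$$

**Remark 4.7.** Theorem 4.6 gives a second-order bias whenever the chain is known to contract. For instance, suppose that $\mathcal W_1(\nu P_\eta^t,\nu'P_\eta^t)\le C\varrho^t\,\mathcal W_1(\nu,\nu')$ for all $\nu,\nu',t$, with $\varrho<1$. Then the triangle inequality gives $\mathcal W_1(\pi P_\eta^T,\pi)\le C\sqrt{Ld}\,\eta^2/(1-\varrho)$ for all $T$.

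**Corollary 4.8.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold. Let $\epsilon\in(0,1)$, and let $R\ge2$ be an upper bound on $\sqrt\mu\,\mathcal W_2(\mu_0,\pi)$. Put

$$Q=\frac{\sigma^2}{\mu\epsilon^2}+\frac{\kappa^{5/4}d^{1/4}}{\epsilon^{1/2}}.$$

With a fixed step size, Algorithm 1 reaches $\mathcal W_2$ error $\epsilon/\sqrt\mu$ after $O(Q\log(R/\epsilon))$ queries. If it is run in stages with decreasing step sizes, $O(Q+\kappa\log(R/\epsilon))$ queries suffice.

## 5. Application to Finite-Sum Gradient Estimators

Let $f=\sum_{i=1}^nf_i$, where each $\nabla f_i$ is $(L/n)$-Lipschitz. Every call draws a fresh uniform index $i$. We consider three estimators.

- **Stochastic gradient (SG).** Here $g=n\nabla f_i(q)$. We put $\sigma_*^2=n\sum_j|\nabla f_j(x^*)|^2$.
- **Control variate gradient (CVG)** (Baker et al., 2018). Here $g=n(\nabla f_i(q)-\nabla f_i(\tilde q))+\nabla f(\tilde q)$, with $\tilde q=x^{(0)}$.
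- **Stochastic variance reduced gradient (SVRG)** (Johnson & Zhang, 2013). The formula is that of CVG, but $\tilde q$ is reset to the current position every $n$ leapfrog steps.

**Theorem 5.1.** Suppose that Assumption 4.1 holds, $|x^{(0)}-x^*|^2\le d/\mu$ and $\epsilon\in(0,1)$. For suitable $K$ and $T$, Algorithm 1 reaches $\mathcal W_2$ error $\epsilon/\sqrt\mu$ with the following numbers of component gradients:

$$\text{SG: }\widetilde O\Big(\frac{\kappa^2d+\sigma_*^2/\mu}{\epsilon^2}\Big),\qquad\text{CVG: }\widetilde O\Big(n+\frac{\kappa^2d}{\epsilon^2}\Big),\qquad\text{SVRG: }\widetilde O\Big(n+\frac{\kappa^{4/3}n^{2/3}d^{1/3}}{\epsilon^{2/3}}\Big).$$

For fixed $\kappa$ and $d$, the SVRG bound of Zou & Gu (2021) is $\widetilde O(n^{2/3}\epsilon^{-2/3}+\epsilon^{-1})$ after the first pass over the data. The term $\epsilon^{-1}$ dominates at high precision, and Theorem 5.1 removes it. Other algorithms achieve polylogarithmic dependence on $1/\epsilon$ for finite sums (Chen et al., 2026a).

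## 6. Lower Bounds

We first record that the dependence of the discretization term on $d$ and $\eta$ is sharp. This follows from the standard computation for Gaussian targets.

**Proposition 6.1.** Let $f(x)=\frac\mu2x_1^2+\frac L2\sum_{i\ge2}x_i^2$ and $g=\nabla f$. In the setting of Theorem 4.4,

$$\lim_{T\to\infty}\mathcal W_2(\mu_T,\pi)\ge\tfrac18\sqrt{L(d-1)}\,\eta^2.$$

The noise term of Corollary 4.8 cannot be improved by any algorithm.

**Theorem 6.2.** Let $d\ge1$, $L\ge\mu$ and $\epsilon\in(0,1/4]$. Consider a randomized algorithm that accesses $f$ only through at most $N\ge1$ calls to the estimator. Suppose that it has $\mathcal W_2$ error at most $\epsilon/\sqrt\mu$ whenever Assumptions 4.1, 4.2 and 4.3 hold and $|x^*|^2\le16\log(1/\epsilon)/\mu$. Then

$$N\ge\frac{\sigma^2}{128\,\mu\epsilon^2}.$$

The proof hides the mean of a Gaussian target in rare large answers, as in the lower bound of Chen et al. (2026a). It then uses the fact that Assumption 4.3 allows the variance to be concentrated on a small fraction of the runs.

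## 7. Conclusion and Future Work

We proved that a Lipschitz gradient is enough for leapfrog HMC to have second-order Wasserstein bias, with square-root dependence on the dimension. With stochastic gradients, its additional cost is optimal when the variance is bounded only along the trajectory.

We have not determined the best power of $\kappa$ in $\Gamma_2$. It would also be interesting to extend the argument to long randomized trajectories, for which the contraction used here is not available.

## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd edition, Birkhäuser, 2008.

Baker, J., Fearnhead, P., Fox, E. B., and Nemeth, C. Control variates for stochastic gradient MCMC. *Statistics and Computing*, 2018.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M., and Stuart, A. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 2013.

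Bou-Rabee, N. and Marsden, M. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003, 2022.

Bou-Rabee, N. and Schuh, K. Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models. *Electronic Journal of Probability*, 2023.

Cao, Y., Lu, J., and Wang, L. Complexity of randomized algorithms for underdamped Langevin dynamics. *Communications in Mathematical Sciences*, 2021.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026a.

Chen, F., Chewi, S., Rakhlin, A., and Zhang, M. S. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026b.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026c.

Chen, Z. and Vempala, S. S. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.

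Dalalyan, A. S. and Karagulyan, A. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 2019.

Duane, S., Kennedy, A. D., Pendleton, B. J., and Roweth, D. Hybrid Monte Carlo. *Physics Letters B*, 1987.

Gouraud, N., Le Bris, P., Majka, A., and Monmarché, P. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Mangoubi, O. and Smith, A. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114, 2017.

Mangoubi, O. and Vishnoi, N. Dimensionally tight bounds for second-order Hamiltonian Monte Carlo. *NeurIPS*, 2018.

Neal, R. M. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

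Ou, W. and Wang, X. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

Paulin, D. and Whalley, P. A. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026a.

Paulin, D. and Whalley, P. A. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026b.

Pedrotti, F. and Whalley, P. A. 2026. Result as stated in Xiong & Rao (2026, Lemma 2.3).

Shen, R. and Lee, Y. T. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.

Xiong, Y. and Rao, V. Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858, 2026.

Zou, D. and Gu, Q. On the convergence of Hamiltonian Monte Carlo with stochastic gradients. *ICML*, 2021.

## A. Proof of the Main Results

Replacing $(q,\eta,g,\sigma)$ by $(\sqrt Lq,\sqrt L\eta,g/\sqrt L,\sigma/\sqrt L)$ preserves the form of (3.1). Unless stated otherwise, we therefore assume that

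$$L=1,\qquad\mu=1/\kappa,\qquad\tau:=K\eta=1/4.$$

Let $\Pi=\pi\otimes N(0,I)$. The flow of (1.1) preserves $\Pi$. Under $\Pi$ we have

$$\|p\|^2=d,\qquad\|\nabla f(q)\|^2=\mathbb E\,\Delta f(q)\le d,\tag{A.1}$$

by integration by parts. Derivatives of Lipschitz maps are understood almost everywhere. Let $S:\mathbb R^{2d}\to\mathbb R^{2d}$ be the step (3.1) with exact gradients.

It is convenient to rewrite (3.1) in terms of $v_k=p_k-\frac\eta2g(q_k,\xi_k)$ and $v_{-1}=p_0$. For $0\le k<K$,

$$v_k=v_{k-1}-w_k\eta\big(\nabla f(q_k)+\zeta_k\big),\qquad q_{k+1}=q_k+\eta v_k.\tag{A.2}$$

Here $w_0=1/2$, and $\zeta_0$ is the error of the first call of the proposal. For $k\ge1$ we have $w_k=1$, and $\zeta_k$ is the average of the errors of the two calls at $q_k$. By Assumption 4.3, errors of different calls are orthogonal in $L^2$. Moreover, $\zeta_k$ is centered given the history before the calls that define it, and

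$$w_k^2\|\zeta_k\|^2\le w_k\sigma^2/2.\tag{A.3}$$

The proof has three steps. We first bound how far one leapfrog step moves $\Pi$. We then compare the stochastic chain with the exact-gradient chain. Finally, we sum the errors over the proposals.

**Lemma A.1.** Under the assumptions of Theorem 4.6, $\mathcal W_2(S_\#\Pi,\Pi)\le2\sqrt d\,\eta^3$.

The next lemma is a leapfrog version, with noise, of the contraction of ideal HMC (Chen & Vempala, 2019).

**Lemma A.2.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold. Let $q_0$ and $q_0'$ be square integrable and determined by the history before a proposal. Run that proposal from $q_0$, and run an exact-gradient proposal from $q_0'$ with the same initial momentum. Then

$$\|q_K-q_K'\|^2\le e^{-1/(64\kappa)}\|q_0-q_0'\|^2+\eta\sigma^2/128.$$

*Proof of Theorem 4.6.* The map $S$ is the composition of a half step in $p$, a full step in $q$ and another half step in $p$. Its Lipschitz constant is therefore at most $(1+\eta/2)^2(1+\eta)\le e^{2\eta}$. Hence $S^j$ is $e^{1/2}$-Lipschitz for $j\le K$. By Lemma A.1,

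$$\mathcal W_2(S^K_\#\Pi,\Pi)\le\sum_{j=0}^{K-1}\mathcal W_2\big(S^j_\#(S_\#\Pi),S^j_\#\Pi\big)\le2e^{1/2}K\sqrt d\,\eta^3\le\sqrt d\,\eta^2.$$

The position marginals of $S^K_\#\Pi$ and $\Pi$ are $\pi P_\eta$ and $\pi$. Undoing the scaling gives the claim. ∎

*Proof of Theorem 4.4.* Run the exact-gradient chain from $x^{(0)}$, with the same momenta as Algorithm 1. After $T$ proposals its law is $\mu_0P_\eta^T$. Iterating Lemma A.2 and using $(1-e^{-a})^{-1}\le1+1/a$ gives

$$\mathcal W_2^2(\mu_T,\mu_0P_\eta^T)\le(1+64\kappa)\,\eta\sigma^2/128\le\kappa\eta\sigma^2.$$

Lemma A.2 with $\sigma=0$ shows that $P_\eta$ contracts $\mathcal W_2$ by the factor $e^{-1/(128\kappa)}$. Together with Theorem 4.6, this gives

$$\mathcal W_2(\nu P_\eta,\pi)\le e^{-1/(128\kappa)}\mathcal W_2(\nu,\pi)+\sqrt d\,\eta^2$$

for every $\nu$ with a finite second moment. Therefore

$$\mathcal W_2(\mu_0P_\eta^T,\pi)\le e^{-T/(128\kappa)}\mathcal W_2(\mu_0,\pi)+129\kappa\sqrt d\,\eta^2.$$

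Apply the triangle inequality and undo the scaling. ∎

*Proof of Corollary 4.8.* In the original units, Theorem 4.4 reads

$$\sqrt\mu\,\mathcal W_2(\mu_T,\pi)\le e^{-T/(128\kappa)}\sqrt\mu\,\mathcal W_2(\mu_0,\pi)+\frac{\sigma}{2\sqrt{LK}}+\frac{129\sqrt{\kappa d}}{16K^2}.\tag{A.4}$$

For $a>0$, define

$$K(a)=\big\lceil4\sigma^2/(La^2)+6(\kappa d)^{1/4}a^{-1/2}\big\rceil.$$

With $K=K(a)$, each of the last two terms of (A.4) is at most $a/4$. The first claim follows by taking $K=K(\epsilon)$ and $T=\lceil128\kappa\log(2R/\epsilon)\rceil$, since the algorithm makes $2KT$ queries.

For the second claim, let $J=\lceil\log_2(R/\epsilon)\rceil$ and $\epsilon_j=2^{J-j}\epsilon$. In stage $j=1,\dots,J$, make $\lceil180\kappa\rceil$ proposals with $K=K(\epsilon_j)$. By (A.4), an error of at most $\epsilon_{j-1}$ becomes at most $\epsilon_{j-1}/4+\epsilon_j/2=\epsilon_j$. Summing the geometric series for the cost gives $O(Q+\kappa J)$. ∎

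## B. Proof of the Results in Sections 5 and 6

### B.1. Proof of Theorem 5.1

In this proof $C$ denotes universal constants, and $\sigma_*$ is rescaled like $\sigma$. Let $\sigma^2$ be the largest mean squared error among the $2KT$ calls. It is finite because the estimators grow at most linearly. Thus Assumption 4.3 holds, and it remains to bound $\sigma$.

Assume that $\eta\le\kappa^{-1/4}$, and put $M=\sqrt{\kappa d}+\sigma\sqrt{\kappa\eta}$. Theorem 4.4 and Remark 4.5 give $\|x^{(t)}-x^*\|\le CM$ for all $t\le T$.

Let $X$ and $Y$ be the largest values of $\|q_k-x^*\|$ and $\|v_k\|$ over the whole run. We use (A.2), (A.3), orthogonality of the errors, and $|\nabla f(q)|\le|q-x^*|$. They give

$$X\le CM+\tau Y,\qquad Y\le\sqrt d+\tau X+\sigma\sqrt\eta.$$

Since $\tau=1/4$, it follows that $X+Y\le CM$.

Each $n\nabla f_i$ is $1$-Lipschitz, and a variance is at most the corresponding second moment. Hence

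$$\sigma\le\sigma_*+X\ \ \text{(SG)},\qquad\sigma\le X+\sqrt{\kappa d}\ \ \text{(CVG)},\qquad\sigma\le n\eta Y\ \ \text{(SVRG)}.$$

The last bound holds because at most $n$ position updates separate a query point from $\tilde q$.

For a sufficiently large universal constant $C_0$, choose respectively

$$K=\Big\lceil C_0\frac{\kappa d+\sigma_*^2}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil C_0\frac{\kappa d}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil C_0\Big(\frac{n^2\kappa d}{\epsilon^2}\Big)^{1/3}\Big\rceil.$$

In each case $\eta\le\kappa^{-1/4}$. After substituting $X+Y\le CM$, the coefficient of $\sigma$ on the right of each bound is at most $1/2$. We conclude that $\sigma^2$ is at most $C(\kappa d+\sigma_*^2)$, $C\kappa d$ and $Cn^2\eta^2\kappa d$, respectively.

For large $C_0$, each of the last two terms of (A.4) is then at most $\epsilon/4$. Take $T=\lceil128\kappa\log(4\sqrt d/\epsilon)\rceil$, which makes the first term at most $\epsilon/2$. The cost is $O(KT)$ for SG and $O(n+KT)$ for the other two estimators. ∎

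### B.2. Proof of Proposition 6.1

We use the original units. On a coordinate with potential $\lambda q^2/2$, a leapfrog step preserves area and the quadratic form $\lambda(1-\lambda\eta^2/4)q^2+p^2$. So $P_\eta$ leaves invariant the centered Gaussian with coordinate variances $\lambda^{-1}(1-\lambda\eta^2/4)^{-1}$. By Lemma A.2, $\mu_T$ converges to this law in $\mathcal W_2$.

On each of the $d-1$ coordinates with $\lambda=L$, the standard deviation of this law exceeds that of $\pi$ by

$$L^{-1/2}\big((1-L\eta^2/4)^{-1/2}-1\big)\ge\sqrt L\,\eta^2/8.$$

Summing the squares proves the claim. ∎

### B.3. Proof of Theorem 6.2

Here we rescale so that $\mu=1$. Put

$$r=4\sqrt{\log(1/\epsilon)},\qquad\delta=\min\{1,\ \sigma^2/(2Nr^2)\}.$$

For $\theta\in\{-r,r\}$, let $f_\theta(x)=|x-\theta e_1|^2/2$, where $e_1$ is the first basis vector.

Before the first call, the estimator tosses a coin that shows heads with probability $\delta$. On tails, it always returns the exact gradient. On heads, it answers the $j$-th query $x$ with $x-2N\theta b_je_1$, where the $b_j$ are independent Bernoulli variables with mean $1/(2N)$. Every answer is conditionally unbiased, and its mean squared error is at most $2N\delta r^2\le\sigma^2$. So Assumption 4.3 holds.

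With probability at least $\delta/2$, the coin shows heads and $b_1=\dots=b_N=0$. On this event every query $x$ is answered by $x$. The conditional law $\nu$ of the output therefore does not depend on $\theta$. By symmetry we may assume that $\nu(x_1\le0)\ge1/2$, and we take $\theta=r$. The output $Z$ then satisfies $\mathbb P(Z_1\le0)\ge\delta/4$.

The function $\phi(x)=(r/2-x_1)_+$ is $1$-Lipschitz. A Gaussian tail estimate gives $\mathbb E_\pi\phi^2\le e^{-r^2/8}=\epsilon^2$. Therefore

$$\epsilon\ge\mathcal W_2(\mathrm{law}(Z),\pi)\ge\|\phi(Z)\|-(\mathbb E_\pi\phi^2)^{1/2}\ge r\sqrt\delta/4-\epsilon.$$

Thus $r^2\delta\le64\epsilon^2\le4$. Since $r>4$, this forces $\delta<1$. Hence $\sigma^2/(2N)=r^2\delta\le64\epsilon^2$, which is the claim. ∎

## C. Proof of Lemmas in Appendix A

### C.1. Proof of Lemma A.1

In this subsection and in Appendix D, norms and expectations of functions on $\mathbb R^{2d}$ are taken under $\Pi$, and $\nabla=(\nabla_q,\nabla_p)$.

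We need two lemmas. The first says that, up to a controlled remainder, a Lipschitz displacement moves a measure only through its gradient part. Its infinitesimal form is the classical description of tangent vectors in Wasserstein space (Ambrosio et al., 2008, Chapter 8).

**Lemma C.1.** Let $e:\mathbb R^{2d}\to\mathbb R^{2d}$ be $\lambda$-Lipschitz. Suppose that $|\mathbb E\langle e,\nabla\psi\rangle|\le A\|\nabla\psi\|$ for all $\psi\in C_c^\infty(\mathbb R^{2d})$. Then

$$\mathcal W_2\big((\mathrm{id}+e)_\#\Pi,\Pi\big)\le A+\tfrac\lambda2\|e\|.$$

The second concerns the error of the trapezoidal rule, applied to $f$ itself along a straight line:

$$G(q,p)=\int_0^\eta f(q-tp)\,dt-\frac\eta2\big(f(q)+f(q-\eta p)\big).$$

**Lemma C.2.** For all $\psi\in C_c^\infty(\mathbb R^{2d})$,

$$|\mathbb E\langle\nabla_qG,\nabla_p\psi\rangle|\le\tfrac34\sqrt d\,\eta^3\,\|\nabla\psi\|.$$

We also use the following identity, which holds for absolutely continuous $\varphi$:

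$$\int_0^\eta\varphi(t)\,dt-\frac\eta2\big(\varphi(0)+\varphi(\eta)\big)=\int_0^\eta\Big(\frac\eta2-t\Big)\varphi'(t)\,dt.\tag{C.1}$$

*Proof of Lemma A.1.* Let $(q(t),p(t))$ solve (1.1) with initial law $\Pi$. Write $(q,p)=(q(\eta),p(\eta))$ for the exact endpoint, which has law $\Pi$. Write $(q_1,p_1)=S(q(0),p(0))$ for the leapfrog endpoint.

By stationarity, (A.1) and Minkowski's inequality, for $0\le t\le\eta$,

$$\|q(t)-q(0)\|\le t\sqrt d,\qquad\|q(\eta-t)-(q-tp)\|\le t^2\sqrt d/2.\tag{C.2}$$

The position error is $q_1-q=\int_0^\eta(\eta-t)\big(\nabla f(q(t))-\nabla f(q(0))\big)dt$. Hence $\|q_1-q\|\le\sqrt d\,\eta^3/6$.

The momentum error is

$$p_1-p=\int_0^\eta\nabla f(q(\eta-t))\,dt-\frac\eta2\big(\nabla f(q_1)+\nabla f(q(0))\big).$$

Replace $q(\eta-t)$, $q(0)$ and $q_1$ by $q-tp$, $q-\eta p$ and $q$, respectively. The right side then becomes $\nabla_qG(q,p)$. By (C.2) and the bound on the position error,

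$$\|p_1-p-\nabla_qG(q,p)\|\le\Big(\frac16+\frac14+\frac\eta{12}\Big)\sqrt d\,\eta^3\le\frac12\sqrt d\,\eta^3.$$

Set $e=(0,\nabla_qG)$. The two error bounds give

$$\mathcal W_2\big(S_\#\Pi,(\mathrm{id}+e)_\#\Pi\big)\le\tfrac23\sqrt d\,\eta^3.\tag{C.3}$$

Applying (C.1) to $\varphi(t)=\nabla f(q-tp)$ gives $|e|\le\eta^2|p|/4$, so $\|e\|\le\sqrt d\,\eta^2/4$. Directly from the definition of $G$,

$$|e(q,p)-e(q',p')|\le2\eta|q-q'|+\eta^2|p-p'|,$$

so $e$ is $3\eta$-Lipschitz. Lemmas C.1 and C.2 now give

$$\mathcal W_2\big((\mathrm{id}+e)_\#\Pi,\Pi\big)\le\big(\tfrac34+\tfrac38\big)\sqrt d\,\eta^3.$$

Adding (C.3) proves the lemma, since $\frac23+\frac34+\frac38<2$. ∎

### C.2. Proof of Lemma A.2

Write both trajectories in the form (A.2), and set

$$x_k=q_k-q_k',\qquad u_k=v_k-v_k',\qquad h_k=\nabla f(q_k)-\nabla f(q_k'),\qquad s_k=(K-k)\eta.$$

Then $u_{-1}=0$. Co-coercivity of the gradient and strong convexity give

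$$|h_k|^2\le\langle x_k,h_k\rangle,\qquad|x_k|^2/\kappa\le\langle x_k,h_k\rangle.\tag{C.4}$$

For $0\le k<K$, define

$$y_k=x_k+s_ku_k,\qquad V_k=|y_k|^2+\tau s_k|u_k|^2.$$

Also put $y_{-1}=x_0$ and $V_{-1}=|x_0|^2$. Then $y_{K-1}=x_K$, and for $0\le k<K$,

$$y_{k-1}=x_k+s_ku_{k-1},\qquad y_k=y_{k-1}-w_k\eta s_k(h_k+\zeta_k).$$

Let $a_k=w_k\eta s_k\le\tau\eta$ and $c_k=s_k^2+\tau s_k\le2\tau s_k$. We expand the squares in $V_k$. The terms that are linear in $\zeta_k$ have mean zero, so

$$\mathbb EV_k-\mathbb EV_{k-1}=\mathbb E\Big[-\tau\eta|u_{k-1}|^2-2a_k\langle x_k,h_k\rangle-2w_k\eta c_k\langle u_{k-1},h_k\rangle+w_k^2\eta^2c_k\big(|h_k|^2+|\zeta_k|^2\big)\Big].$$

Since $\eta,s_k\le\tau$ and $w_k\le1$, Young's inequality gives

$$2w_k\eta c_k|\langle u_{k-1},h_k\rangle|\le\tfrac{\tau\eta}2|u_{k-1}|^2+8\tau^2a_k|h_k|^2.$$

We also have $w_k^2\eta^2c_k\le2\tau^2a_k$. By (A.3), the noise term is at most $\tau\eta\sigma^2a_k$. Using $10\tau^2\le1$ and (C.4), we obtain

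$$\mathbb EV_k-\mathbb EV_{k-1}\le-\frac{a_k}\kappa\|x_k\|^2-\frac{\tau\eta}2\|u_{k-1}\|^2+\tau\eta\sigma^2a_k.$$

Moreover, $V_{k-1}\le2|x_k|^2+3\tau^2|u_{k-1}|^2$. Hence

$$\mathbb EV_k\le\Big(1-\frac{a_k}{2\kappa}\Big)\mathbb EV_{k-1}+\tau\eta\sigma^2a_k.$$

Finally, $\sum_{k=0}^{K-1}a_k=\eta^2K^2/2=1/32$. Iterating over $k$ and using $V_{K-1}\ge|x_K|^2$ proves the lemma. ∎

## D. Proof of Lemmas in Appendix C

### D.1. Proof of Lemma C.1

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), in the following form. Let $(\rho_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures and let $v$ be a Borel vector field. Suppose that $\partial_s\rho_s+\operatorname{div}(v\rho_s)=0$ in the sense of distributions, and that $\int_0^1\!\int|v|^2\,d\rho_s\,ds<\infty$. Then there is a random absolutely continuous path $(Z_s)$ such that $Z_s\sim\rho_s$ for every $s$, and $\dot Z_s=v(Z_s)$ for almost every $s$.

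Let $r$ be the orthogonal projection of $e$, in $L^2(\Pi)$, onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$. The hypothesis gives $\|r\|\le A$. The field $v=e-r$ satisfies $\|v\|\le\|e\|$ and $\operatorname{div}(v\Pi)=0$.

The superposition principle therefore applies to the constant curve $\rho_s=\Pi$. The resulting path satisfies $\|Z_s-Z_0\|\le s\|v\|\le s\|e\|$, and

$$Z_1-\big(Z_0+e(Z_0)\big)=\int_0^1\big(e(Z_s)-e(Z_0)\big)\,ds-\int_0^1r(Z_s)\,ds.$$

The first integral has norm at most $\lambda\|e\|/2$. The second has norm at most $A$, because each $Z_s$ has law $\Pi$. Since $Z_1\sim\Pi$ and $Z_0+e(Z_0)\sim(\mathrm{id}+e)_\#\Pi$, the lemma follows. ∎

### D.2. Proof of Lemma C.2

For a vector field $b$ on $\mathbb R^d$, let $\mathcal Db=\langle\nabla f,b\rangle-\operatorname{div}b$. This is the adjoint of $\nabla_q$ in $L^2(\pi)$. On fields that also depend on $p$, it acts in $q$ only. We start with a classical Bochner-type inequality.

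**Lemma D.1.** If $b$ is Lipschitz, then $\|\mathcal Db\|^2\le\|\nabla_qb\|^2+\|b\|^2$.

*Proof.* Let $b$ be smooth and compactly supported. Summing over repeated indices, we have

$$\|\mathcal Db\|^2=\mathbb E\langle b,\nabla_q\mathcal Db\rangle=\mathbb E\big[b_ib_j\,\partial_i\partial_jf+b_i\,\partial_ib_j\,\partial_jf-b_i\,\partial_i\partial_jb_j\big].$$

Integrating the middle term by parts gives

$$\|\mathcal Db\|^2=\mathbb E\big[\langle b,\nabla^2f\,b\rangle+\partial_jb_i\,\partial_ib_j\big]\le\|b\|^2+\|\nabla_qb\|^2.$$

The general case follows by cutoff, mollification and Fatou's lemma. ∎

The next lemma bounds a pairing with $\nabla_qu$ without using the size of $\nabla_qu$. This is where an extra power of $\eta$ is gained.

**Lemma D.2.** Let $u$ be locally Lipschitz, with $u,\nabla u\in L^2(\Pi)$. For all $\psi\in C_c^\infty(\mathbb R^{2d})$,

$$|\mathbb E\langle\nabla_qu,\nabla_p\psi\rangle|\le\big(\|u\|^2+\|\nabla_pu\|^2\big)^{1/2}\,\|\nabla\psi\|.$$

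*Proof.* Expand $u=\sum_{m\ge0}u_m$ and $\psi=\sum_{m\ge0}\psi_m$ in Hermite polynomials in $p$, grouped by total degree $m$. The coefficients of $\psi_m$ are smooth, compactly supported functions of $q$.

We use the standard properties of this expansion. Components of different degrees are orthogonal. The operators $\nabla_q$ and $\mathcal D$ preserve the degree, and $\nabla_p$ lowers it by one. A component $\phi$ of degree $m$ satisfies $\|\nabla_p\phi\|^2=m\|\phi\|^2$.

Integration by parts in $q$ gives

$$\mathbb E\langle\nabla_qu,\nabla_p\psi\rangle=\sum_{m\ge0}\mathbb E\big[u\,\mathcal D\nabla_p\psi_{m+1}\big]=\sum_{m\ge0}\mathbb E\big[u_m\,\mathcal D\nabla_p\psi_{m+1}\big].$$

Apply Lemma D.1 for each fixed $p$, and then integrate over $p$. This gives

$$\begin{aligned}\|\mathcal D\nabla_p\psi_{m+1}\|^2&\le\|\nabla_q\nabla_p\psi_{m+1}\|^2+\|\nabla_p\psi_{m+1}\|^2\\&=(m+1)\|\nabla_q\psi_{m+1}\|^2+\|\nabla_p\psi_{m+1}\|^2\le(m+1)\|\nabla\psi_{m+1}\|^2.\end{aligned}$$

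The Cauchy–Schwarz inequality finishes the proof, because

$$\sum_m(m+1)\|u_m\|^2=\|u\|^2+\|\nabla_pu\|^2,\qquad\sum_m\|\nabla\psi_m\|^2=\|\nabla\psi\|^2.$$

∎

*Proof of Lemma C.2.* Put $\beta=\sqrt d\,\eta^3$. The function $G$ can be as large as $d\eta^3$, so applying Lemma D.2 to it directly would lose a factor $\sqrt d$. We first subtract a function of $q$ that has a small gradient.

*Dependence on $p$.* Differentiating $G$ gives

$$\nabla_pG=\int_0^\eta t\big(\nabla f(q-\eta p)-\nabla f(q-tp)\big)\,dt,$$

so $|\nabla_pG|\le\eta^3|p|/6$. Let $\bar G(q)$ be the average of $G(q,p)$ over $p\sim N(0,I)$. By the Gaussian Poincaré inequality,

$$\|G-\bar G\|\le\|\nabla_pG\|\le\beta/6.\tag{D.1}$$

*The average over $p$.* Let $F_t(q)$ be the average of $f(q-tp)$ over $p$. Gaussian integration by parts gives $\partial_tF_t=t\,\Delta F_t$. By (C.1),

$$\bar G=\operatorname{div}b,\qquad b=\int_0^\eta\Big(\frac\eta2-t\Big)t\,\nabla F_t\,dt.$$

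Each $\nabla F_t$ is $1$-Lipschitz, and $\|\nabla F_t\|\le\|\nabla f\|+t\sqrt d\le2\sqrt d$. Also $\int_0^\eta|\eta/2-t|\,t\,dt=\eta^3/8$. Hence $b$ is $(\eta^3/8)$-Lipschitz, and

$$\|\nabla_qb\|\le\beta/8,\qquad\|b\|\le\beta/4,\qquad\|\mathcal Db\|^2\le5\beta^2/64,\tag{D.2}$$

where the last bound is Lemma D.1.

*The decomposition.* Write $G=G_1+G_2$, where

$$G_2=\langle\nabla f,b\rangle,\qquad G_1=(G-\bar G)-\mathcal Db.$$

By the product rule, (A.1) and (D.2),

$$\|\nabla_qG_2\|\le\|b\|+\frac{\eta^3}8\|\nabla f\|\le\frac38\beta.$$

The two summands of $G_1$ are orthogonal, and $\nabla_pG_1=\nabla_pG$. By (D.1) and (D.2),

$$\|G_1\|^2+\|\nabla_pG_1\|^2\le\Big(\frac1{36}+\frac5{64}+\frac1{36}\Big)\beta^2\le\Big(\frac38\beta\Big)^2.$$

The function $G_1=G-G_2$ is locally Lipschitz and its gradient is in $L^2(\Pi)$, so Lemma D.2 applies to it. For $G_2$ we use the Cauchy–Schwarz inequality. Together these give

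$$|\mathbb E\langle\nabla_qG,\nabla_p\psi\rangle|\le\Big(\frac38+\frac38\Big)\beta\,\|\nabla\psi\|,$$

which is the claim. ∎
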